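# Unbounded multistability of mode-locked spiking in two adaptively coupled excitable Theta neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Theta neurons with constant coupling admit at most one spiking ratio. Augustsson and Martens observed numerically that several ratios can coexist when the coupling adapts. We ask how many, for excitable neurons with mean excitability $\eta<0$, small mismatch $\delta$, adaptivity $a$, zero baseline coupling and adaptation rate $\varepsilon$. For $-1<\eta<0$ we find a sharp threshold at $a=(1-\eta)/2$. Below it, if $\delta$ and $\varepsilon$ are small, the neurons spike equally often on every cycle. Above it, at least $c/\delta$ stable cycles with consecutive ratios $n:(n+1)$ coexist when $\delta$ is small and $\varepsilon<e^{-C/\delta}$. We also show that, on a nonempty open set of $(a,\eta,\delta)$, at least $c\log(1/\varepsilon)$ stable cycles with distinct ratios coexist for every sufficiently small $\varepsilon$. The cycles arise because adaptation holds the coupling close to homoclinic bifurcations of the non-adaptive system.

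> **A plastic synapse can let the same neurons sustain different rhythms, depending on their history. We show that for two nearly identical excitable neurons sharing one adaptive coupling, the number of such rhythms can grow without bound as the adaptation slows down. Each rhythm alternates between firing out of phase, which weakens the coupling, and pausing in phase, which restores it.**

## I. Introduction

In adaptive networks the couplings evolve together with the nodes, and multistability is common. It is already present for two adaptive Kuramoto oscillators [2] and for one excitable rotator with slow feedback [3]. Delays produce further coexisting rhythms, both for pairs of Theta neurons [4] and for pairs of adaptive oscillators [5].

Augustsson and Martens [1] studied two adaptively coupled Theta neurons without delay. For constant coupling they found a staircase of mode-locked states, dominated by the ratios $n:(n+1)$. With adaptation, their computations show Arnol'd tongues such as $1:3$, $1:2$ and $2:3$ widening and overlapping.

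Here we ask how many tongues can overlap at one parameter value. For nearly identical excitable neurons and sufficiently slow adaptation, we prove that there is no bound. On an open set of the other parameters, the number diverges when only $\varepsilon$ is sent to zero. We know of no earlier result of this kind for the model. Many attractors are known to arise near homoclinic tangencies, for residual sets of systems [6], and in weakly damped conservative systems [7]. Our mechanism uses neither, and the count holds for every small $\varepsilon$.

Several ingredients are classical. Averaging over a family of cycles is due to Pontryagin and Rodygin [8]. Spiking near a homoclinic loop of a fast subsystem was analyzed by Terman [9]. Torus flows with saddles go back to Cherry [10]. Reducing a periodicity condition to half an orbit by reversibility is standard; see Ref. [11] for its use on Arnol'd tongues. We also use Melnikov's formula and Denjoy's distortion argument.

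Section II sets up the model. Section III treats constant coupling, first for identical and then for non-identical neurons. The theorems on adaptive coupling are stated and proved in Sec. IV and discussed in Sec. V.

## II. Model

### A. Governing equations

We consider the system of Ref. [1] with zero baseline,
$$
\begin{aligned}
\dot\theta_1&=1-\cos\theta_1+(1+\cos\theta_1)\big(\eta-\delta+\kappa(1-\cos\theta_2)\big),\\
\dot\theta_2&=1-\cos\theta_2+(1+\cos\theta_2)\big(\eta+\delta+\kappa(1-\cos\theta_1)\big),\\
\dot\kappa&=\varepsilon\big(a\cos(\theta_2-\theta_1)-\kappa\big).
\end{aligned}\tag{1}
$$
Our $\eta$ and $\delta$ are called $\eta_\sigma$ and $\eta_\delta$ there. A neuron spikes when its phase passes $\pi$, which always happens with speed $2$. A cycle with spike counts $n_1,n_2$ has ratio $R=n_1:n_2$. *Stable* means orbitally asymptotically stable.

For constant $\kappa$, two cycles with different ratios would intersect on the torus. Coexistence of ratios is therefore an effect of adaptation.

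### B. Coordinates and symmetries

Put $u=(\theta_1+\theta_2)/2$, $v=(\theta_2-\theta_1)/2$ and $\nu=\eta+2\kappa-1$. Then $\dot\kappa=\varepsilon(a\cos2v-\kappa)$ and
$$
\begin{aligned}
\dot u&=f(u,v)-\delta\sin u\sin v,\\
\dot v&=-\nu\sin u\sin v+\delta(1+\cos u\cos v),
\end{aligned}\tag{2}
$$
where
$$f=2+\nu(1+\cos u\cos v)-\kappa(\cos u+\cos v)^2 .$$
The torus is the $(u,v)$ plane modulo the translations $(\pi,\pm\pi)$.

For constant $\kappa$, the point reflections about $(0,0)$, $(-\pi,0)$ and
$$p_k=\big((k-\tfrac12)\pi,\ \tfrac\pi2\big),\qquad k\in\mathbb Z,$$
map orbits to orbits and reverse time. When $\delta=0$, the map $v\mapsto-v$ is also a symmetry, and $u\mapsto-u$ reverses time.

We also use the voltages $V_{1,2}=\tan(\theta_{1,2}/2)$ and the functions $x_{1,2}=1/(1+V_{1,2}^2)$. They satisfy
$$\dot V_{1,2}=V_{1,2}^2+\eta\mp\delta+2\kappa(1-x_{2,1}).\tag{3}$$

With $w=1+\cos u$ we have $f(u,0)=f(0,u)=2+\nu w-\kappa w^2$. This equals $2\eta$ at $u=0$ and $2$ at $u=\pi$. For $\eta<0$ it has exactly one zero $u_*\in(0,\pi)$, which is simple. For $\delta=0$ the invariant diagonal $v=0$ thus carries two equilibria $S_\pm=(\pm u_*,0)$. The Jacobian at $S_-$ is diagonal, with entries
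$$-\sqrt{\nu^2+8\kappa}\,\sin u_*\quad\text{and}\quad\nu\sin u_*.\tag{4}$$

## III. Analysis for non-adaptive coupling ($\varepsilon=0$)

In this section $(\eta,\kappa)$ lies in the connected open set
$$\mathcal D=\{\eta<0<\nu\}\cap\{\eta>-1\ \text{or}\ \kappa<2\}.$$
Constants $c,C>0$ may change from line to line. They and all $o(1)$ terms are locally uniform in $(\eta,\kappa)$ as $\delta\to0^+$.

By (4), $S_-$ is a saddle. The ratio of the moduli of its stable and unstable eigenvalues is
$$\lambda_0=\sqrt{\nu^2+8\kappa}/\nu>1.$$
For small $\delta$ we keep the names $S_\pm$ for the continued saddles, and write $\lambda=\lambda_0+O(\delta)$ for this ratio.

### A. Identical neurons ($\delta=0$)

Let $h(V)=V^2+2\kappa V^2/(1+V^2)$. The effect of a mismatch across orbits is measured by
$$W:=\big(\dot u\,\partial_\delta\dot v-\dot v\,\partial_\delta\dot u\big)\big|_{\delta=0}=2x_1x_2\big(h(V_1)+h(V_2)+2\eta\big).$$

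**Lemma 1.** *The upper unstable separatrix of $S_-$ crosses $u=0$ at a height $v_h>u_*$ and ends at $S_+$. Together with the diagonal it bounds a region, which we call an island. The map $(u,v)\mapsto(u+\pi,\pi-v)$ gives a second island. The rest of the strip $0<v<\pi$, which we call the band, is filled with cycles on which $u$ increases by $2\pi$. Moreover, $W>0$ on the band and on the separatrix.*

*Proof.* The separatrix starts in the triangle $u<0<v<u+\pi$, where $\dot v>0$. It cannot cross the side $\theta_1=-\pi$, where $\dot\theta_1=2$. It cannot converge within the triangle to the equilibrium $(0,u_*)$, whose linearization is a center. So it reaches $u=0$, necessarily above $u_*$, and by reflection it ends at $S_+$. On $\mathcal D$ we have $f(\pm\pi/2,v)\ge2+\nu-\kappa=1+\eta+\kappa>0$, so the island lies in $|u|<\pi/2$.

In the half-strip $-\pi<u<0$ the coordinate $v$ is monotone. Band orbits are not separatrices, so they leave this half-strip in both time directions. In the band, $\dot u>0$ on the lines $u\in\pi\mathbb Z$. Band orbits therefore run from $u=-\pi$ to $u=0$, and they close by reflection.

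On the spike lines, $W>0$ except at $\theta_1=\theta_2=\pi$, which lies on the diagonal. It remains to locate the set
$$\mathcal E=\{h(V_1)+h(V_2)\le-2\eta\}=\{\dot V_1+\dot V_2\le0\}.$$
With $z=V^2$ we have $h''=2-4\kappa(3z-1)/(1+z)^3\ge2-\kappa$. If $h''\le0$, then $z>1/3$ and $h\ge z^2(z+5)/(3z-1)>2$. Hence on $\mathcal D$ we have $h''>0$ wherever $h\le-2\eta$. Thus $\mathcal E$ is strictly convex, and $V_1+V_2$ attains its minimum on $\mathcal E$ at $S_-$.

On $\partial\mathcal E\cap\{u<0<v\}$ we have $0<\dot v=(x_1+x_2)\dot V_2$, and so
$$\tfrac{d}{dt}\big(h(V_1)+h(V_2)\big)=\dot V_2\big(h'(V_2)-h'(V_1)\big)>0.$$
If the left half of the separatrix met $\mathcal E$, it would lie in the interior of $\mathcal E$ at all earlier times. Then $V_1+V_2$ would decrease from its minimum, which is impossible. So the separatrix avoids $\mathcal E$. The connected set $\mathcal E\cap\{v>0\}$ contains $(0,u_*)$ and therefore lies in the island. The symmetries give the rest. ∎

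### B. Drift for non-identical neurons ($\delta>0$)

On the line $u=0$, let $Y$ be the height above the first intersection with the upper unstable separatrix of $S_-$. Let $F(Y)$ be the transition map from $u=0$ to $u=2\pi$. On compact parts of the band, $F=Y+\delta M(Y)+O(\delta^2)$ in $C^2$. Melnikov's formula and the reflection give
$$M(Y)=\frac{2}{f(0,v_h+Y)}\int_{t_0}^0W\exp\Big(\int_t^0\operatorname{div}\Big)\,dt>0.\tag{5}$$
Here $\operatorname{div}$ is the divergence of (2), and the integral follows the unperturbed orbit from $u=-\pi$ to $u=0$.

By symmetry, one unperturbed cycle passes through all the points $p_k$. Let $Y_c$ be its coordinate, and set
$$N(\eta,\kappa)=2\int_0^{Y_c}\frac{dY}{M(Y)}.$$
An orbit needs about $N/\delta$ half-turns to drift from the island to this central cycle.

**Lemma 2.** *$N$ is finite and real analytic on $\mathcal D$. For each $\eta\in(-1,0)$, $N\to\infty$ as $\kappa\to\infty$.*

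The proof is in Appendix A.

### C. Passage near the saddles

We use the following form of the Dulac map, a consequence of Ref. [12, Theorem 1.6]. For a smooth family of planar hyperbolic saddles with ratio $\lambda$, the transition between transversals to a stable and an unstable separatrix is
$$D(z)=z^\lambda g(z),\qquad g(0)>0,\qquad \big|\partial_z^n\big(g(z)-g(0)\big)\big|\le Cz^{\ell-n}\quad(n=0,1,2).\tag{6}$$
This holds for some $\ell>0$, locally uniformly in the parameters. The first derivatives of $g$ with respect to the parameters are bounded. The passage time is comparable to $\log(1/z)$.

Let $\Sigma_o$ and $\Sigma_i$ be short vertical segments through $(-\pi,0)$ and $(0,0)$. We call them the outer and inner sections. For $j\in\{o,i\}$, a stable separatrix of $S_-$ meets $\Sigma_j$ at a height $v=-d_j$.

Along the unperturbed diagonal, $\partial_\delta v$ satisfies
$$\tfrac{d}{dt}\partial_\delta v=-\nu\sin u\;\partial_\delta v+w.$$
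Let $\chi>0$ solve $\dot\chi=\nu\sin u\,\chi$ along the separatrix starting on $\Sigma_j$, with initial value $\chi_j$. As $t\to\infty$, $\chi\to0$ while $\partial_\delta v$ stays bounded. Hence
$$d_j=\delta\mu_j/\chi_j+O(\delta^2),\qquad \mu_j=\int_0^\infty\chi w\,dt>0.\tag{7}$$

For $0<s<2$, write $(j,s)$ for the point of $\Sigma_j$ with $v=d_j(s-1)$. Its orbit passes $S_-$ and reaches $u=0$ at
$$Y_o(s)=D_o(d_os)\qquad\text{or}\qquad Y_i(s)=-D_i(d_is),$$
where $D_j=z^\lambda g_j$ has the form (6). Define
$$\rho(\eta,\kappa)=\lim_{\delta\to0}D_i(d_i)/D_o(d_o).$$
By (6) and (7), this limit is positive, continuous and locally uniform.

**Lemma 3.** *For each $\kappa\in(\frac12,2)$ there is $\eta\in(1-2\kappa,0)$ with $\rho=1$. At this point $2^{\lambda_0}>3$.*

The proof is in Appendix B.

### D. Transit through the band

Fix a small constant $\omega>0$, and let $k$ be an integer with $|\delta k-N|\le\omega$. Let $J=[Y_i(2),Y_o(2)]$. This interval has length $O(\delta^\lambda)=o(\delta)$. Follow the orbit of $Y\in J$ until $u=(k-\frac12)\pi$, and let $Z(Y)=v-\pi/2$ be its height above $p_k$. We call this orbit segment a *half-transit*.

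**Lemma 4.** *For small $\delta$, the map $Z$ is defined on $J$, and the following hold.*

1. *$Z'(Y)/Z'(0)=1+o(1)$ uniformly on $J$.*
2. *If $\delta k-N$ is bounded away from zero, then $Z$ has its sign throughout $J$.*
3. *A half-transit lasts at most $C/\delta$, and along it $\int(1-\cos2v)\,dt\ge c/\delta$.*

*Proof.* Since $W>0$ on the heteroclinic orbit, Melnikov's formula shows that the upper stable separatrix of $S_+$ meets $u=0$ at $Y=-\Delta$, where $c\delta\le\Delta\le C\delta$. An orbit starting slightly above it reaches $u=\pi$ at $v=d_o+z$, and
$$\tilde D(z)=Y+\Delta,\qquad F(Y)=D_o(2d_o+z).$$
Here $\tilde D=z^\lambda\tilde g$ is the Dulac map of $S_+$ in reversed time. Its exponent is exactly $\lambda$, because $S_+$ is the mirror image of $S_-$.

At $\delta=0$ we have $\tilde g=g_o$, so $F(Y)\ge D_o(z)\ge(Y+\Delta)(1-C\delta)$ for small $Y$. Fix $Y_1>Y_c$ in the band. Together with (5), this gives
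$$F(Y)\ge Y+c\delta\qquad\text{on }[-\Delta/2,\,Y_1].\tag{8}$$

Thus at most $CY_0/\delta$ turns are spent below any fixed level $Y_0>0$. Above that level, $F$ is a consistent Euler scheme for $Y'=M(Y)$. Letting $Y_0\to0$, we find that the position after the last full turn satisfies
$$2\int_0^Y dY/M=\delta k+o(1).$$
For small $\omega$ this position is below $Y_1$. This proves that $Z$ is defined, and proves statement 2.

By (8), the $n$th turn lasts at most $C(1+|\log(n\delta)|)$. These times sum to $O(1/\delta)$. At least $c/\delta$ turns lie in a fixed compact part of the band, where $1-\cos2v\ge c$. This proves statement 3.

For statement 1, note that $F'(Y)=D_o'(2d_o+z)/\tilde D'(z)$, and that $z\ge c\delta^{1/\lambda}$ when $Y\ge-\Delta/2$. By (6), the variation of $\log F'$ over the part $z\le z_0$ is at most
$$(\lambda-1)\log\big(1+C\delta^{1-1/\lambda}\big)+C(z_0+2d_o)^\ell.$$
For fixed $z_0$, its variation over the remaining part is $O(\delta)$. Hence the total variation of $\log F'$ on $[-\Delta/2,Y_1]$ tends to zero.

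By (8), the iterates of $J$ are disjoint. This variation therefore bounds the distortion accumulated over all full turns. The last fraction of a turn is a regular transition applied to an interval of length $O(\delta)$. ∎

### E. Matching condition for cycles

Put $\Psi_j=Z\circ Y_j$ on $[0,2]$, and $A_j=Z'(0)D_j(d_j)>0$. Then $\Psi_o(0)=\Psi_i(0)$ and $A_i/A_o\to\rho$. Uniformly on $(0,2]$,
$$\Psi_o'=A_o\lambda s^{\lambda-1}(1+o(1)),\qquad \Psi_i'=-A_i\lambda s^{\lambda-1}(1+o(1)).\tag{9}$$

Reflect the orbit of $(j',2-s')$ about $p_k$. This shows that the orbit of $(j,s)$ arrives at a translate of $(j',s')$ whenever
$$\Psi_j(s)+\Psi_{j'}(2-s')=0.\tag{10}$$
We call such an orbit segment a *leg*. Its mirror image is a leg from $(j',2-s')$ to $(j,2-s)$.

Suppose a cycle consists of $m$ legs, of which $m'$ start on $\Sigma_o$. Along it $v$ increases by $m\pi$, and $u$ increases by $(2k-1)m\pi+2m'\pi$. Its spike counts are therefore
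$$n_1=(k-1)m+m',\qquad n_2=km+m'.\tag{11}$$

## IV. Analysis for adaptive coupling ($\varepsilon>0$)

### A. Number of coexisting ratios

**Theorem 1.** *Let $-1<\eta<0$ and $a>0$.*

1. *If $a<(1-\eta)/2$, there is $\delta_0>0$ such that for $0<\delta,\varepsilon<\delta_0$ every cycle of (1) has $n_1=n_2$.*
2. *If $a>(1-\eta)/2$, there are $c,C,\delta_0>0$ with the following property. For $0<\delta<\delta_0$ and $0<\varepsilon<e^{-C/\delta}$, system (1) has stable cycles with $R=n:(n+1)$ for at least $c/\delta$ consecutive integers $n$.*

**Theorem 2.** *Let $\frac12<a_0<2$. There are a neighborhood of $a_0$, a nonempty open interval of negative $\eta$, and $\delta_0>0$ with the following property. Fix $a$ and $\eta$ in these sets, and fix $0<\delta<\delta_0$. Then there are integers $n,m_0$, a choice of sign, and $c>0$ such that (1) has a stable cycle with*
$$R=(mn\pm1):\big(m(n+1)\pm1\big)$$
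*for every even $m$ with $m_0\le m\le c\log(1/\varepsilon)$.*

The ratios in Theorem 2 are distinct. Their number therefore tends to infinity as $\varepsilon\to0$, with all other parameters fixed.

### B. Averaging over long cycles

For a cycle $\gamma_\kappa$ of the non-adaptive system, put
$$I(\kappa)=\oint_{\gamma_\kappa}(a\cos2v-\kappa)\,dt.$$
We need a version of the averaging principle [8] that is quantitative in the period and allows degenerate zeros of $I$.

**Lemma 5.** *Let $\gamma_\kappa$, $\kappa_-\le\kappa\le\kappa_+$, be a continuous family of cycles through $\Sigma_j$, with periods at most $T$ and multipliers at most $\frac12$. Suppose that $I(\kappa_-)\ge1$ and $I(\kappa_+)\le-1$. Then for $0<\varepsilon<e^{-C(1+T)}$, system (1) has a stable cycle with the same spike counts. The constant $C$ is uniform for bounded $a$, small $\delta$, and $(\eta,\kappa)$ in a compact subset of $\mathcal D$.*

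*Proof.* Let $v_0(\kappa)$ be the chosen point of $\gamma_\kappa$ on $\Sigma_j$. The return map of (1) along one full period is analytic and has the form
$$(v,\kappa)\mapsto\big(p(v,\kappa,\varepsilon),\ \kappa+\varepsilon q(v,\kappa,\varepsilon)\big),\qquad q(v_0,\kappa,0)=I(\kappa).$$
The section is uniformly transversal. Gronwall's inequality gives $\Lambda=e^{C(1+T)}$ such that $p$ and $q$ are defined, with $C^2$ norms at most $\Lambda$, for $|v-v_0|\le1/\Lambda$ and $0\le\varepsilon\le1/\Lambda$.

Let $\varepsilon\le1/(100\Lambda^2)$. Then $p$ maps the interval $|v-v_0|\le1/(8\Lambda)$ into itself, with $|p_v|\le\frac34$. Its fixed point $v_\varepsilon(\kappa)$ is analytic, with $|v_\varepsilon-v_0|\le4\Lambda\varepsilon$ and $|v_\varepsilon'|\le4\Lambda$.

The analytic function $G(\kappa)=q(v_\varepsilon(\kappa),\kappa,\varepsilon)$ satisfies $|G-I|\le5\Lambda^2\varepsilon<1$ and $\varepsilon|G'|<1$. It therefore has an isolated zero $\kappa_0$ at which it changes from positive to negative. This zero gives a fixed point of the return map.

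Put $\xi=v-v_\varepsilon(\kappa)$. Near the fixed point, the image $(\xi_1,\kappa_1)$ of $(\xi,\kappa)$ satisfies
$$
\begin{aligned}
|\kappa_1-\kappa_0|&\le|\kappa-\kappa_0|-\varepsilon|G|+\varepsilon\Lambda|\xi|,\\
|\xi_1|&\le\tfrac34|\xi|+4\Lambda\varepsilon\big(|G|+\Lambda|\xi|\big).
\end{aligned}
$$
Hence $|\kappa-\kappa_0|+|\xi|/(8\Lambda)$ decreases by at least $\varepsilon|G|/2+|\xi|/(64\Lambda)$ at each step. It is a strict Lyapunov function. ∎

### C. Balance near a homoclinic loop

Fix $(\eta_0,a_0)\in\mathcal D$. Choose a small rectangle $\mathcal U$ around it, on which $N$ varies by less than $\omega$. We have
$$a\cos2v-\kappa=(a-\kappa)-a(1-\cos2v).$$
By Lemma 4, we may shrink $\mathcal U$ so that every half-transit satisfies
$$\int(a\cos2v-\kappa)\,dt\le-c/\delta\qquad\text{whenever }(\eta,\kappa),(\eta,a)\in\mathcal U.\tag{12}$$
The same bound holds for its mirror image.

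Call $\eta$, $a$ and $K=[\kappa_1,\kappa_2]$ *admissible* if
$$\{\eta\}\times[\kappa_1,a]\subset\mathcal U,\qquad\kappa_2<a,\qquad N(\eta,\kappa_1)\ne N(\eta,\kappa_2).$$
This is an open condition. From now on, constants are locally uniform in admissible data.

Choose $k$ so that $\delta k$ lies in the middle third between these two values of $N$. There are at least $c/\delta$ consecutive choices. By Lemma 4, $Z$ has opposite signs at $\kappa_1$ and $\kappa_2$.

If $Z<0$ at $\kappa_1$, take $(j,j')=(o,i)$ and the upper signs below. Otherwise take $(j,j')=(i,o)$ and the lower signs. This choice is the same for all our $k$. Define
$$\Psi=\frac{\pm\Psi_j}{|\Psi_j(1)-\Psi_j(0)|},\qquad \hat\Psi=\frac{\pm\Psi_{j'}}{|\Psi_j(1)-\Psi_j(0)|},\qquad\sigma(\kappa)=-2\Psi(0).$$
Then $\Psi<0$ at $\kappa_1$ and $\Psi>0$ at $\kappa_2$. Also $\hat\Psi(0)=-\sigma/2$ and $\Psi(1)=1-\sigma/2$, so $\sigma(\kappa_1)>2$ and $\sigma(\kappa_2)<0$. By (9),
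$$\Psi'=\lambda s^{\lambda-1}(1+o(1)),\qquad\hat\Psi'=-\rho^{\pm1}\lambda s^{\lambda-1}(1+o(1)).\tag{13}$$

**Lemma 6.** *Fix a compact set $B\subset(0,2)$, and let $\delta$ be sufficiently small. Let $m\ge1$, $[\kappa',\kappa'']\subset K$ and $e^{-m/\sqrt\delta}\le r_0\le1$. Suppose that $E(r,\kappa)$ is continuous on $[0,r_0]\times[\kappa',\kappa'']$ and has the following properties.*

1. *$E$ is strictly decreasing in $r$, and $E(\cdot,\kappa')<0<E(\cdot,\kappa'')$.*
2. *Each zero with $r>0$ gives a cycle through $(j,r)$ with multiplier at most $\frac12$. The cycle consists of $m$ legs with a fixed sequence of sections, and its other legs start at positions in $B$.*

*Then for $0<\varepsilon<e^{-Cm/\delta}$, system (1) has a stable cycle with the same spike counts.*

*Proof.* Let $\kappa_+$ be the first zero of $E(r_0,\cdot)$. Let $\kappa_h$ be the last zero of $E(0,\cdot)$ before $\kappa_+$. On $(\kappa_h,\kappa_+]$ the equation $E=0$ has a unique continuous solution $r(\kappa)\in(0,r_0]$. It satisfies $r(\kappa_+)=r_0$, and $r\to0$ as $\kappa\downarrow\kappa_h$.

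Let $\tau$ be the duration of the saddle passage that starts at $(j,r)$. Then $\tau\le C\log(1/(\delta r))$, and $\tau\to\infty$ as $r\to0$. All but a bounded part of this time is spent near $S_-$. There $a\cos2v-\kappa\ge c$, because $\kappa\le\kappa_2<a$.

The rest of the cycle consists of $2m$ half-transits or their mirror images, and of $2m-1$ saddle passages of duration $O(\log(1/\delta))$. By Lemma 4 and (12), the period is at most $\tau+Cm/\delta$, and
$$c\tau-Cm/\delta\ \le\ I\ \le\ C\tau-cm/\delta.\tag{14}$$

Thus $I(\kappa_+)<-1$, while $I\to+\infty$ as $\kappa\downarrow\kappa_h$. Let $\kappa_-$ be the last point before $\kappa_+$ at which $I=1$. On $[\kappa_-,\kappa_+]$ we have $I\le1$, so (14) bounds the period by $Cm/\delta$. Lemma 5 applies. ∎

### D. Proof of Theorem 1

*Part 1.* On a cycle $|\kappa|\le a$, so $\nu$ is negative and bounded away from zero. By (4), $S_-(\kappa)$ is a sink and $S_+(\kappa)$ is a source, uniformly for $|\kappa|\le a$.

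For small $\delta$ and $\varepsilon$, a disc of small fixed radius around $S_-(\kappa(t))$ traps the orbit in forward time. A similar disc around $S_+(\kappa(t))$ traps it in backward time. No spike occurs in these discs, so a spiking cycle meets neither.

When $\delta=\varepsilon=0$, every point of the diagonal outside the second disc enters the interior of the first within a bounded time. This persists for small $\delta$ and $\varepsilon$. Hence a spiking cycle never meets the diagonal $v\in\pi\mathbb Z$. Over one period $v$ changes by $\pi(n_2-n_1)$, so $n_1=n_2$.

*Part 2.* Take $(\eta_0,a_0)=(\eta,a)\in\mathcal D$. By Lemma 2, $N(\eta,\cdot)$ is constant on no interval, so an admissible $K$ exists. For each of our values of $k$, put
$$E(r,\kappa)=\Psi(r)+\Psi(2-r).$$
This function is negative at $\kappa_1$ and positive at $\kappa_2$. By (10), its zeros give cycles with one leg. Their multiplier is
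$$\frac{\Psi'(r)}{\Psi'(2-r)}=\Big(\frac r{2-r}\Big)^{\lambda-1}(1+o(1)).$$
This quotient is at most $\frac12$ for $r\le r_0$, where $r_0$ is small and independent of $\delta$. It follows also that $E$ is strictly decreasing on $[0,r_0]$.

Lemma 6 applies with $m=1$. By (11), the ratio is $k:(k+1)$ if $j=o$, and $(k-1):k$ if $j=i$. ∎

### E. Proof of Theorem 2

*Choice of parameters.* By Lemma 3, choose $\eta_0$ with $\rho(\eta_0,a_0)=1$. Shrink $\mathcal U$ so that on its closure
$$1<\frac{2^{\lambda_0}-\sigma}{\rho^{\pm1}}<2^{\lambda_0}\qquad\text{for all }\sigma\in[\tfrac32,2].\tag{15}$$
By Lemma 2, $\partial_\kappa N$ does not vanish identically on any open set. So there are admissible data with $a=a_0$, and they remain admissible for nearby $(\eta,a)$.

Fix a small $\delta$ and one of our values of $k$. Choose $[\kappa',\kappa^*]\subset K$ on which $\frac32\le\sigma\le2$, with $\sigma(\kappa')=2$ and $\sigma(\kappa^*)=\frac32$.

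*The two maps.* By (10), legs lead from $(j,s)$ to $(j,P(s))$ and from $(j',s)$ to $(j,Q(s))$, where
$$
\begin{aligned}
P(s)&=2-\Psi^{-1}(-\Psi(s))=2-(\sigma-s^\lambda)^{1/\lambda}+o(1),\\
Q(s)&=2-\Psi^{-1}(-\hat\Psi(s))=2-(\sigma+\rho^{\pm1}s^\lambda)^{1/\lambda}+o(1).
\end{aligned}
$$
The map $P$ is increasing on $[0,1]$, with values in a fixed compact subset of $(0,2)$. By (13), $P'(s)$ is comparable to $s^{\lambda-1}$.

The map $Q$ decreases from $Q(0)=P(0)$ to $0$ on an interval $[0,s_h]$. By (15), $s_h$ lies in a fixed compact subset of $(1,2)$, and $Q(1)\ge c$. For $0\le r\le Q(1)$ define
$$\bar r=Q\big(2-Q^{-1}(r)\big).$$
Then $Q(1)\le\bar r<P(0)$, and (13) gives $d\bar r/dr\le-c$.

*A bottleneck.* At $\kappa'$ we have $\Psi(1)=0$, so $P(1)=1$ and the orbit of $0$ stays below $1$. At $\kappa^*$ we have $P(s)>s$ on $[0,1]$, because $s^\lambda+(2-s)^\lambda\ge2>\sigma$. There the orbit of $0$ exceeds $1$ after finitely many steps.

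The orbit of $0$ is strictly increasing. So for every large $l$ there is a first $\kappa''\in(\kappa',\kappa^*)$ at which $P^l(0)=1$. On $[\kappa',\kappa'']$ set
$$E(r,\kappa)=P^l(r)+P^l(\bar r)-2.$$
This is well defined, because $r,\bar r<P(0)$ and $P^l(0)\le1$. It is negative at $\kappa'$ and positive at $\kappa''$.

*Zeros give cycles.* Let $E=0$ with $r>0$, and put $s=Q^{-1}(r)$.

- The orbit of $(j,r)$ reaches $(j,P^l(r))$ after $l$ legs.
- The orbit of $(j',2-s)$ reaches $(j,P^l(\bar r))$ after $l+1$ legs. Its mirror image runs from $(j,2-P^l(\bar r))=(j,P^l(r))$ to $(j',s)$.
- One more leg leads from $(j',s)$ to $(j,r)$.

We obtain a cycle with $m=2l+2$ legs, exactly one of which starts on $\Sigma_{j'}$. All starting positions other than $r$ lie in a compact set $B\subset(0,2)$ that is independent of $l$ and $\delta$.

*The multiplier.* The return map $r\mapsto r_1$ is determined by $P^l(r)+P^l(\bar r_1)=2$. Its multiplier is
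$$\frac{(P^l)'(r)}{(P^l)'(\bar r)\,|d\bar r/dr|}.\tag{16}$$
For $1\le b<l$, the points $P^b(r)$ and $P^b(\bar r)$ both lie in $[P^b(0),P^{b+1}(0)]$. These intervals have disjoint interiors and lie in $[P(0),1]$. For our fixed $\delta$, the function $\log P'$ is Lipschitz there, uniformly in $\kappa$.

The quotient (16) is therefore at most $C_\delta r^{\lambda-1}$ for all $r\le Q(1)$, with $C_\delta$ independent of $l$. Choose $r_0\le\min_\kappa Q(1)$, independent of $l$, so that this bound is at most $\frac12$ on $(0,r_0]$. Then $E$ is also strictly decreasing on $[0,r_0]$.

*Conclusion.* For all large even $m$ we have $r_0\ge e^{-m/\sqrt\delta}$. Lemma 6 then gives a stable cycle whenever $\varepsilon<e^{-Cm/\delta}$.

If $j=o$, then $m'=m-1$, and (11) gives the ratio in the theorem with $n=k$ and the minus sign. If $j=i$, then $m'=1$, and (11) gives it with $n=k-1$ and the plus sign. ∎

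## V. Discussion

The overlap of tongues observed in Ref. [1] has unbounded multiplicity. The reason is contained in (14). The saddle $S_-$ is nearly synchronous, so time spent near it strengthens the coupling. Near a homoclinic loop this pause can be as long as is needed to offset the loss during out-of-phase firing. On the branches we selected, a stronger coupling shortens the pause, which makes the balance stable.

The threshold $a=(1-\eta)/2$ is the adaptivity at which $\kappa$ can first reach the line $\nu=0$. On that line, Ref. [1] found a continuum of equilibria for identical neurons. Our cycles lie beyond it, in the region above the saddle-node curve $\mathrm{SN}_{1b}$, which their diagram for $\delta=0.1$ marks as quiescent. The proof of Theorem 1 shows that for small $\delta$ this region contains stable spiking cycles even without adaptation.

The results are asymptotic. Theorem 2 covers the adaptivity $a=1$ used in Ref. [1], but we do not claim that it reaches $\delta=0.1$ or $\varepsilon=0.01$. We prove no upper bound on the number of attractors, and we do not estimate their basins. Whether the logarithmic rate is optimal remains open.

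## Appendix A: Proof of Lemma 2

*Analyticity.* Fix a point of $\mathcal D$, and let $u_0$ be the value of $-u_*$ there. Near $S_-$ the unperturbed orbits solve
$$v\,\frac{du}{dv}=\phi(u,v):=-\frac{v f(u,v)}{\nu\sin u\sin v}.$$
The function $\phi$ is holomorphic in $(u,v,\eta,\kappa)$. At the saddle, $\phi=0$, $\phi_u=-\lambda_0<-1$, and $v\operatorname{div}/\dot v=1-\lambda_0<0$.

Choose a small $r>0$. Then choose $r'>0$ and a complex parameter neighborhood so that
$$\operatorname{Re}\phi_u\le-1,\qquad\operatorname{Re}(v\operatorname{div}/\dot v)\le-c,\qquad|\phi(u_0,v)|<r$$
for complex $|u-u_0|\le r$ and real $0\le v\le r'$. The disc $|u-u_0|\le r$ is then invariant as $v$ increases.

Label orbits by the height $z>0$ at which $u=u_0-r$. The solution $u(v;z)$, $z\le v\le r'$, is holomorphic in the parameters on a neighborhood independent of $z$. The variational equation gives $|\partial_zu|\le(C/z)(z/v)=C/v$. As $z\to0$, the solutions therefore converge to the unstable separatrix, uniformly on compact subsets of $(0,r']$.

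On this part of the orbit the exponential weight in (5) is $O(v^c)$, and $dt=O(dv/v)$. The earlier part contributes $O(z^c)$. Both the earlier and the later part are regular transitions, holomorphic in their data.

After shrinking the neighborhood, $Y(z)$ and $M(Y(z))$ are thus holomorphic for $0<z\le z_0$, and $\partial_zY$ is bounded. Moreover, $M$ converges uniformly as $z\to0$. At the real parameter its limit is positive, by Lemma 1. For small $z_0$ and a small neighborhood, the integral $\int_0^{z_0}\partial_zY\,dz/M$ is therefore holomorphic. The rest of $N$ is an integral over a compact family of regular cycles with analytic endpoints.

*Growth.* Put $\Omega^2=\eta+2\kappa$ and $V_{1,2}=\Omega\tan\varphi_{1,2}$. By (3),
$$\dot\varphi_{1,2}=\Omega-\Omega^{-1}\cos^2\varphi_{1,2}\,\big(2\kappa x_{2,1}\pm\delta\big).$$
Let $\delta=0$ and $\pi/4\le\varphi_2-\varphi_1\le3\pi/4$. At least one phase is at distance at least $\pi/8$ from $\pi\mathbb Z$. For large $\kappa$ it follows that $c\Omega\le\dot\varphi_{1,2}\le\Omega$.

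A turn thus lasts $O(1/\Omega)$. Since $\int_0^\pi d\varphi/(1+\Omega^2\tan^2\varphi)=\pi/(1+\Omega)$, we have $\int(x_1+x_2)\,dt=O(\Omega^{-2})$ over a turn. In these coordinates, both $|\dot\varphi_2-\dot\varphi_1|$ and the modulus of the divergence are at most $C\Omega(x_1+x_2)$. Their integrals over a turn are $O(1/\Omega)$.

Orbits starting at $\varphi_1=0$, $\pi/3\le\varphi_2\le\pi/2$ therefore stay in this strip for a full turn. They are distinct band cycles with $Y\le Y_c$, and $\varphi_2=\pi/2$ gives the central one.

The $\delta$-derivative of the vector field is $O(1/\Omega)$. Melnikov's formula then gives a drift of $O(\Omega^{-2})$ per turn and per unit $\delta$ in the coordinate $\varphi_2$. The form $dY/M$ does not depend on the section or on its coordinate. Hence $N\ge c\Omega^2$. ∎

## Appendix B: Proof of Lemma 3

Let $\delta=0$ and $\beta=1/\lambda_0$. On the diagonal,
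$$\dot V=\frac{(V^2-V_*^2)(V^2+U^2)}{1+V^2},\qquad U^2V_*^2=-\eta,\quad U^2-V_*^2=\nu+2.$$
Since $U^2+V_*^2=\sqrt{\nu^2+8\kappa}$, we may take
$$\chi=\big(|V^2-V_*^2|/(V^2+U^2)\big)^\beta$$
in (7), on both stable separatrices.

We claim that $g_j(0)=c\chi_j^{\lambda_0}$, with the same $c$ for both $j$. By Hartman's theorem [13], a smooth planar flow near a hyperbolic saddle is $C^1$ linearizable. In stable and unstable coordinates $(\xi,\zeta)$, the function $H=|\xi|^\beta\zeta$ is a first integral. Extend it along the separatrices by the flow.

On the diagonal, $\partial_vH$ solves the same linear equation as $\chi$. Each of the two is asymptotic to a multiple of $|u+u_*|^\beta$, with equal coefficients on the two sides of $S_-$. So $\partial_vH$ is one constant multiple of $\chi$ on both sides. On $u=0$ near $Y=0$, the function $H^{\lambda_0}$ is asymptotic to a constant times $|Y|$. This proves the claim, and (7) gives
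$$\rho=(\mu_i/\mu_o)^{\lambda_0}.$$

Put $|V|=V_*z$ and $\gamma=V_*^2/U^2$. Up to a common positive factor, $\mu_i$ and $\mu_o$ are the integrals of
$$|z^2-1|^{\beta-1}(1+\gamma z^2)^{-\beta-1}$$
over $(0,1)$ and $(1,\infty)$. Substituting $1/z$ for $z$ in the second integral shows that $\mu_o-\mu_i$ has the sign of
$$\int_0^1(1-z^2)^{\beta-1}\left[\frac{z^2}{(z^2+\gamma)^{1+\beta}}-\frac1{(1+\gamma z^2)^{1+\beta}}\right]dz.$$

As $\eta\uparrow0$, we have $\gamma\to0$ and $\beta\to(2\kappa-1)/(2\kappa+1)>0$. The bracket is at least $-1$ and tends to $z^{-2\beta}-1>0$. By Fatou's lemma, the integral is eventually positive.

As $\eta\downarrow1-2\kappa$, we have $\beta\to0$, and $\gamma$ has a positive limit. The bracket is uniformly $O(1-z)$ and tends to
$$\frac{\gamma(z^4-1)}{(z^2+\gamma)(1+\gamma z^2)}<0.$$
By dominated convergence, the integral is eventually negative. Hence $\rho=1$ at some intermediate $\eta$.

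Finally, $\nu<2\kappa-1$ and $\kappa<2$ give $\lambda_0>(2\kappa+1)/(2\kappa-1)>5/3$, and $2^{5/3}>3$. ∎
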